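# A Dichotomy for Secure Three-Party Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Dachman-Soled, Gordon, Liu and Yerukhimovich asked when parties holding long private vectors can sample an index, with probability proportional to a joint weight, without sending the vectors. They answered this for several two-party weights. We classify all three-party weights of fixed precision. If the zeros of the weight are the solutions of one equation over a finite abelian group, there is a constant-round secure protocol with polylogarithmic communication and no leakage. For every other weight, even an insecure protocol needs $\Omega(\sqrt n)$ bits. The lower bound covers weights that become easy when any two parties are merged, and it contains Sherstov's bound for three-party number-on-forehead disjointness as a special case. We also show that the criterion fails for four parties.

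## 1 Introduction

Many estimation and selection procedures need only a random index, drawn according to weights that no single data owner knows. Choi et al. [9] studied this task for two parties. They showed that $L_1$ and $L_2$ sampling can be done securely with very little communication, whereas product sampling in general cannot. They describe their results as a partial characterization of when communication can be saved.

We seek a complete characterization, and we consider three parties. Party $P_j$ holds a vector $\mathbf w_j\in\Sigma_j^n$ over a finite alphabet. Each *column* $v_i=(w_{1,i},w_{2,i},w_{3,i})$ lies in a public set $D\subseteq\Sigma_1\times\Sigma_2\times\Sigma_3$. The set $D$ may be the whole product, or it may express a promise such as consistency of secret shares. For a public weight $g:D\to\mathbb Z_{\ge0}$, the task of *$g$-sampling* is to output $i$ with probability $g(v_i)/\sum_k g(v_k)$. Examples include:

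- $L_p$ sampling: $g(x,y,z)=|x+y+z|^p$.
- Product sampling: $g(x,y,z)=xyz$.
- Sampling a violated constraint over a finite group: $g(x,y,z)=1$ if $xyz\ne1$, and $0$ otherwise.
- Sampling from $A\cap B\cap C$ when each party knows two of the three sets.

**Why three parties are different.** Lower bounds for sampling usually come from two-party set disjointness. In the third example, merging any two parties turns the task into finding a position where two strings differ, which is easy. So no partition of the parties can show that it is hard. Nevertheless, we will see that it is hard exactly when the group is non-commutative.

### 1.1 Our Work

**Definition 1.** A weight $g$ is *abelian* if there are a finite abelian group $G$ and maps $a_j:\Sigma_j\to G$ such that, for all $(x,y,z)\in D$,
$$g(x,y,z)=0\iff a_1(x)+a_2(y)+a_3(z)=0 .$$

This property can be decided in time polynomial in the table of $g$. We show that it determines whether cheap sampling is possible.

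**Abelian weights.** Assuming fully homomorphic encryption (FHE) and oblivious transfer, every abelian weight has a constant-round sampling protocol with $\mathrm{poly}(\lambda,\log n)$ communication, where $\lambda$ is the security parameter. The protocol reveals only the sample to any two semi-honest parties (Section 2). This direction uses standard tools.

**All other weights.** Our main result is that every non-abelian weight requires $\Omega(\sqrt n)$ bits (Sections 3 and 4). This holds with no privacy requirement, with unlimited interaction, and with constant statistical error. Thus, if three parties can sample with $o(\sqrt n)$ bits by any method, they can do so securely with polylogarithmic communication by exchanging encrypted linear sketches.

**Four parties.** In Section 5 we give a four-party weight that is not abelian and can still be sampled with polylogarithmic communication. So three is the largest number of parties for which Definition 1 is the right criterion.

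**Limitations.** The weight is fixed as $n$ grows, and all constants depend on it. We do not prove a linear lower bound. An exponent above $1/2$ in our theorem would improve the best lower bound we know of for three-party number-on-forehead disjointness [17].

### 1.2 Technical Overview

**From equations to distributions.** Let $Z$ be the set of zero-weight columns. If $g$ is not abelian, some column $t$ of positive weight satisfies every abelian equation that holds on $Z$. We can then perturb the uniform distribution $\mu$ on $Z$ to a distribution $\mu+p\zeta$ that gives $t$ probability $p$ and changes no party's marginal. A sampler must distinguish $p=0$ from $p\approx1/n$.

**Complex perturbations.** We let $p$ be complex. We show that the probability of any combinatorial rectangle, viewed as a polynomial in $p$, is bounded by $1$ on a disc whose radius does not depend on $n$. The acceptance probability of a $c$-bit protocol is then close to a polynomial of degree $O(c)$. Such a polynomial cannot jump within distance $O(1/n)$ unless $c=\Omega(\sqrt n)$.

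**Removing parties.** For two parties, the bound on the disc follows from a spectral gap. For three we apply Cauchy–Schwarz, which removes some parties and duplicates the others. We prove that, after suitably chosen steps of this kind, two symbols can be exchanged unnoticed by everyone else whenever no abelian equation separates them.

We use this in three stages. First we handle perturbations inside $Z$. Next we handle perturbations that leave $Z$ by changing one party's symbol. Finally we reduce the general case to this one by passing from columns to long paths of columns.

### 1.3 Related Work

**Private sampling and sketching.** Private sampling protocols for particular weights appear in [9,12,13]. Communication-preserving secure computation goes back to [15]. Our non-private protocol combines $L_0$ sampling (see [14]) with rejection, and the encrypted seed in our secure protocol is also used in [9]. Zero-one laws in streaming, such as [8], concern functions of the sum of the inputs.

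**Disjointness.** Approximating acceptance probabilities by polynomials follows Razborov [16]. Sherstov [17] proved the $\Omega(\sqrt n)$ bound for number-on-forehead disjointness. We recover its three-party case by a different argument.

**Abelian embeddings and XOR games.** The equations in Definition 1 are the abelian embeddings of Bhangale, Khot and Minzer [6]. We borrow their path trick and their merging of symbols. Our commutativity argument is related to the swap norm of [5] and to the classical Thomsen condition for Latin squares. Iterated Cauchy–Schwarz comes from [1], and it appears as conditioning in [11] and as gluing in [7,10].

Abelian equations are known to govern perfect quantum play in three-player XOR games [3]. Exponential decay of the bias of such games is proved in [4,10]. Our Theorem 3 belongs to this line of work. We prove it in full because we must follow a single copy of a single player.

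Bias bounds concern parities, and hardness of a parity does not imply hardness of sampling. For two ternary strings, the parity of the number of mismatches needs linear communication, yet a mismatch is easy to sample. Section 3 supplies the argument that sampling requires.

## 2 Three-party Sampling with Abelian Weights

**Notation.** A *relation* is a nonempty finite set $R$ of triples. An *equation* of $R$ consists of maps $a_1,a_2,a_3$ into an abelian group with $a_1(x)+a_2(y)+a_3(z)=0$ on $R$. Let $e(x,y,z)\in\mathbb Z^{\Sigma_1\sqcup\Sigma_2\sqcup\Sigma_3}$ be the indicator vector of the three symbols. The *hull* of $R$ is the set of triples $t$ such that $e(t)$ is an integer combination of the vectors $e(v)$, $v\in R$. Every triple in the hull satisfies every equation of $R$. We write $Z=g^{-1}(0)$, and take its hull to be empty if $Z$ is empty.

**Lemma 1.** *The weight $g$ is abelian if and only if no column of positive weight lies in the hull of $Z$.*

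*Proof.* Necessity was just noted. Conversely, let $\Lambda$ be the lattice generated by $e(Z)$. For each column $t$ of positive weight, $e(t)$ is nonzero in the finitely generated abelian group $\mathbb Z^{\Sigma_1\sqcup\Sigma_2\sqcup\Sigma_3}/\Lambda$. It is therefore nonzero in some finite quotient. Take $G$ to be the product of these quotients. ∎

Lattice membership is decidable in polynomial time, so Definition 1 is too.

**Ideal functionality.**

> **$\mathcal F_g$: Ideal functionality for $g$-sampling**
>
> 1. Receive $\mathbf w_j$ from each $P_j$.
> 2. If all columns have weight zero, send $\perp$ to all parties.
> 3. Otherwise draw $i$ with probability $g(v_i)/\sum_kg(v_k)$ and send it to all parties.

### 2.1 A non-private protocol

A *zero test* for a public set $S\subseteq[n]$ is a one-round, public-coin protocol with $O(1)$ communication. It never fires if all columns in $S$ have weight zero. Otherwise it fires with probability at least $1/2$.

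An abelian weight has a zero test. For a uniformly random $S'\subseteq S$, party $P_j$ sends $\sum_{i\in S'}a_j(w_{j,i})$, and the test fires if the three messages have nonzero sum.

Assume $n\geq2$ and $g_{\max}=\max g>0$. Write indices with $\ell=\lceil\log_2n\rceil$ bits.

> **Protocol 1: Non-private $g$-sampling**
>
> Run $T=8\lambda(\ell+1)g_{\max}$ copies of the following trial in parallel.
>
> 1. Use public coins to choose $k\in[\ell+1]$ uniformly, and a set $S$ containing each index independently with probability $2^{-k}$.
> 2. For each bit position $b$ and value $c$, run $\lambda+\lceil\log_2(2\ell T)\rceil$ zero tests on $\{i\in S:i_b=c\}$. If for every $b$ exactly one of the two sets fires, these values spell an index $i$. Otherwise the trial fails.
> 3. Each $P_j$ sends $w_{j,i}$. The trial succeeds with probability $g(v_i)/g_{\max}$.
>
> Output the index from the first successful trial, or $\perp$ if there is none.

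**Lemma 2.** *Protocol 1 has two rounds, communication $\mathrm{poly}(\lambda,\log n)$, and statistical error at most $2^{1-\lambda}$.*

*Proof.* Except with probability $2^{-\lambda}$, the protocol behaves as it would with error-free tests. With such tests, Step 2 produces $i$ exactly when $i$ is the only index of positive weight in $S$. By symmetry, a trial therefore succeeds with output $i$ with probability proportional to $g(v_i)$.

Suppose there are $m\ge1$ indices of positive weight. Some $q=2^{-k}$ satisfies $1/4<mq\le1/2$, and it isolates one of them with probability at least $mq(1-mq)\ge1/8$. So all trials fail with probability at most $e^{-\lambda}$. If $m=0$, the output is always $\perp$. ∎

### 2.2 Secure sampling from FHE

Let $\mathcal F_{\mathsf{MPC}}$ denote generic secure computation. Given oblivious transfer, it can be realized in constant rounds with communication polynomial in $\lambda$ and the circuit size [2].

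> **Protocol 2: Secure $g$-sampling in the $\mathcal F_{\mathsf{MPC}}$-hybrid model**
>
> 1. Call $\mathcal F_{\mathsf{MPC}}$ to generate FHE keys and a key $K$ for a pseudorandom function. Each party receives the public key, an encryption of $K$, and an additive share of the secret key.
> 2. Each party encrypts its own vector locally. The parties run Protocol 1 homomorphically, deriving the public coins from $K$ and exchanging encrypted messages.
> 3. Call $\mathcal F_{\mathsf{MPC}}$ to decrypt the output ciphertext.

**Theorem 1.** *Assume compact IND-CPA secure FHE and oblivious transfer. If $g$ is abelian, Protocol 2 realizes $\mathcal F_g$ against any two semi-honest parties, in constant rounds and with $\mathrm{poly}(\lambda,\log n)$ communication.*

Appendix A contains the proof.

## 3 A Lower Bound for All Other Weights

We allow public and private coins, and we let every message be broadcast. Communication is the worst-case total number of bits.

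**Theorem 2.** *Let $g$ be non-abelian. Any protocol that performs $g$-sampling with statistical error at most $1/10$, on all inputs of positive total weight, communicates $\Omega(\sqrt n)$ bits. The same holds for deciding, with error $1/3$, whether the total weight is zero.*

The proof creates auxiliary problems with many participants, whom we call *players*. Let $\Omega$ be the product of their finite alphabets.

**Definition 2.** A function $\nu:\Omega\to\mathbb C$ is *tame* if
$$\Big|\sum_{v_1,\dots,v_n\in\Omega}\ \prod_{i}\nu(v_i)\prod_jf_j(v_{1,j},\dots,v_{n,j})\Big|\le1\tag{1}$$
for every $n$ and all complex functions $f_j$ with $|f_j|\le1$.

A *direction* is a real function on $\Omega$ with sum zero. It is *balanced* if its marginal on each player is zero. A direction $\zeta$ is *analytic over* $A\subseteq\Omega$ if, for some distribution $\mu$ supported in $A$, the function $\mu+p\zeta$ is tame for all sufficiently small $p\in\mathbb C$.

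**Lemma 3 (main lemma).** *Let $t\notin Z$ lie in the hull of a relation $Z$. Then some direction $\zeta$, supported on $Z\cup\{t\}$ and with $\zeta(t)=1$, is analytic over $Z$.*

We first derive the theorem from this lemma.

*Proof of Theorem 2.* Take $t$ from Lemma 1, and take $\zeta$ from Lemma 3 with its distribution $\mu$. By Lemma 4 below, we may assume $\mu$ is uniform on $Z$. Fix $r>0$ such that $\mu+p\zeta$ is tame for $|p|\le2r$ and is a distribution for $p\in[0,r]$.

Consider a $c$-bit decision protocol. Let $\phi(p)$ be its acceptance probability when the columns are drawn independently from $\mu+p\zeta$. This is a polynomial in $p$. For fixed coins, the accepted inputs form a disjoint union of at most $2^c$ rectangles. Hence $|\phi(p)|\le2^c$ for $|p|\le2r$.

By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $d=c+7$ is within $2^{c-d}<0.01$ of $\phi$ on $[0,r]$. Markov's inequality says that a degree-$d$ polynomial bounded by $M$ on an interval of length $r$ has derivative at most $2d^2M/r$ there. Thus
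$$|\phi(p)-\phi(0)|\le0.02+3d^2p/r\qquad(0\le p\le r).\tag{2}$$

At $p=3/n$, the column $t$ appears with probability at least $0.95$. A protocol that tests for positive total weight therefore has $\phi(0)\le1/3$ and $\phi(3/n)\ge0.63$. Now (2) gives $d=\Omega(\sqrt n)$.

Given a sampler for $n+1$ columns, fix the last column to $t$ and accept if the output is not $n+1$. Then $\phi(0)\le0.1$ and $\phi(3/n)\ge0.95/2-0.1$, so (2) gives the same bound. ∎

**Examples.** If $a,b$ are non-commuting elements of a finite group, then
$$e(a,b,(ba)^{-1})+e(b,1,b^{-1})+e(1,a,a^{-1})=e(b,a,(ba)^{-1})+e(a,1,a^{-1})+e(1,b,b^{-1}).$$
Only the first triple has product different from $1$. So the third example of the introduction needs $\Omega(\sqrt n)$ bits.

In the fourth example, the columns correspond to $v\in\{0,1\}^3$, and $\sum_v(-1)^{|v|}e(v)=0$. Theorem 2 then gives the bound for number-on-forehead disjointness.

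### 3.1 Rules for analytic directions

We may *merge* several players into one who sees all their symbols. A function that is tame after merging was tame before.

**Lemma 4 (mixing).** *Let $\mu$ be a distribution supported in $A$, and suppose $\mu+\xi$ is tame. If a distribution $\mu'$ gives every point of $A$ mass at least $\theta$, then $\mu'+\theta\xi$ is tame.*

*Proof.* We have $\mu'+\theta\xi=\theta(\mu+\xi)+(1-\theta)\sigma$ for some distribution $\sigma$. Expand (1) according to which coordinates use $\sigma$, and fix the values of those coordinates. The result is an average of sums that are each bounded by $1$. ∎

So an analytic direction works from every distribution whose support contains $A$. The radius depends only on the direction and on a lower bound for the masses on $A$.

**Lemma 5 (Cauchy–Schwarz).** *Let $J$ be a set of players, and let $\nu=\mathbb E_\alpha[\delta_{a_\alpha}\otimes\eta_\alpha]$. Here $\alpha$ is a finite random variable, $a_\alpha$ is a tuple of symbols for $J$, and $\eta_\alpha$ is a complex function of the other players' symbols. If $\mathbb E_\alpha[\eta_\alpha\otimes\overline{\eta_\alpha}]$ is tame for two copies of the other players, then $\nu$ is tame.*

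*Proof.* The sum in (1) equals $\mathbb E[BF]$ over independent $\alpha_1,\dots,\alpha_n$. Here $|B|\le1$ collects the factors from $J$, and $F$ is the sum of $\prod_{j\notin J}f_j$ against $\bigotimes_i\eta_{\alpha_i}$. The hypothesis, applied to the functions $f_j$ and $\overline{f_j}$, gives $\mathbb E|F|^2\le1$. ∎

**Lemma 6 (two players).** *Suppose there are two players, and view $A\neq\emptyset$ as a bipartite graph. Let $\zeta$ be balanced and supported on pairs whose ends lie in the same component of $A$. Then $\zeta$ is analytic over $A$.*

*Proof.* Let $\mu$ be uniform on $A$. Regard $\mu+p\zeta$ as a bilinear form on the $L^2$ spaces of the two marginals of $\mu$. Split each space into the functions that are constant on components and their orthogonal complement.

The form $\mu$ is block diagonal for this splitting. It has norm $1$ on the first block and, by connectivity, norm less than $1$ on the second. The form $\zeta$ vanishes whenever either argument is constant on components. Hence $\mu+p\zeta$ has norm $1$ for small $p$, and so do its tensor powers. ∎

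The next lemma is a form of Bernstein's theorem on separately analytic functions.

**Lemma 7 (combining).** *Let $\zeta_0$ be analytic over $A$ and nonnegative outside $A$. Put $A'=A\cup\operatorname{supp}\zeta_0$. Let $\zeta_1,\dots,\zeta_m$ be analytic over $A'$ and nonnegative outside $A'$. If $\mu$ is uniform on $A$, then $\mu+\sum_{i=0}^mp_i\zeta_i$ is tame for all sufficiently small complex $p_0,\dots,p_m$.*

*Proof.* Put $K=14^{m+1}$. Write $p_0=\epsilon(2+s_0)$, and $p_i=\epsilon'(1+s_i)$ for $i\ge1$. Take $\epsilon$ small and then $\epsilon'$ much smaller. For $s\in[-1,1]^{m+1}$, the function is a distribution. It is at least $\mu/2$ on $A$, and it is bounded below on $A'$ in terms of $\epsilon$ alone.

Start from such a point and apply Lemma 4. We may move $p_0$ in a complex disc whose radius is independent of $\epsilon$ and $\epsilon'$. Alternatively, we may move any one other $p_i$ in a disc whose radius is independent of $\epsilon'$. We can therefore choose $\epsilon$ and $\epsilon'$ so that the function is tame whenever one $s_i$ satisfies $|s_i|\le K$ and the others lie in $[-1,1]$.

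Fix $n$ and the functions $f_j$. The sum in (1) is a polynomial $\sum_{\mathbf k}c_{\mathbf k}\prod_iT_{k_i}(s_i)$, where $T_k$ is the $k$th Chebyshev polynomial. A univariate polynomial bounded by $M$ on $[-1,1]$ has $k$th Chebyshev coefficient at most $2M$. If it is bounded by $M$ on $|s|\le K$, that coefficient is at most $2MK^{-k}$. Hence
$$|c_{\mathbf k}|\le2^{m+1}K^{-\max_ik_i}\le2^{m+1}14^{-\sum_ik_i}.$$
Since $|T_k(s)|\le7^k$ for $|s|\le3$, the sum is at most $4^{m+1}$ whenever all $|s_i|\le3$. This region contains a neighborhood of $p=0$.

Finally, apply this bound to $Nn$ coordinates, using the same functions on each of $N$ blocks. The $N$th power of the sum is at most $4^{m+1}$ for every $N$, so the sum is at most $1$. ∎

### 3.2 Systems and doubling

A *system* $R$ consists of a nonempty finite set of *states* and a list of players. In state $v$, player $j$ sees a symbol $\pi_j(v)$. A relation is a system whose states are its triples. "Analytic over $R$" refers to the set of tuples of views that occur in $R$.

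The *double of $R$ along a set $J$ of players* is written $R^J$. Its states are the pairs $(v,v')$ with $\pi_j(v)=\pi_j(v')$ for all $j\in J$. The players in $J$ disappear. Every other player has two *copies*, one looking at $v$ and one at $v'$.

An *iterated double* is the result of $r\ge0$ doublings, and it can be described as follows. Call $(\omega,j)$ a *slot*, for $\omega\in\{0,1\}^r$ and $j$ a player of $R$. Certain pairs of slots $(\omega,j),(\omega',j)$ are matched, always with $|\omega|$ and $|\omega'|$ of opposite parity. The states are the tuples $(v_\omega)$ of states of $R$ whose views agree on matched slots. The players are the unmatched slots. In particular, every constant tuple is a state.

A *zigzag* in a relation is a sequence of triples $v_1,v_2,\dots$ in which $v_i$ and $v_{i+1}$ share their second symbol for odd $i$ and their first symbol for even $i$. For $L\ge2$ a power of two, let $W_L$ be the system of zigzags of length $L$, with $L+2$ players who see
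$$(\pi_1v_1;\ \pi_3v_1,\dots,\pi_3v_L;\ \pi_1v_L).$$
Then $W_2$ is the double along player 2, and $W_{2L}$ is the double of $W_L$ along its first player, with one half read backwards.

**Definition 3.** A player in an iterated double *links* symbols $s$ and $s'$ if there are two states in which it sees $s$ and $s'$ respectively, while every other player has the same view in both. Two third symbols $z,z'$ occurring in a relation are *inseparable* if $a_3(z)=a_3(z')$ for every equation of the relation.

**Theorem 3.** *For every relation, some copy of player 3 in some iterated double links all pairs of inseparable symbols.*

We prove this in Section 4.

### 3.3 Directions inside a relation

**Lemma 8.** *Every balanced direction supported on a relation $R$ is analytic over $R$.*

*Proof.* For a system $H$, let $N(H)$ be the set of real functions on its states that sum to zero and whose image on tuples of views is analytic over $H$. By Lemma 7 with $\zeta_0=0$, this is a vector space. By Lemmas 7 and 4, a distribution bounded below on all states remains tame after adding any sufficiently small element of the complex span of $N(H)$.

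**Step 1: descending through a double.** Let $\xi\in N(H^J)$ have marginals $\xi_1,\xi_2$ on its two halves. We claim that $\zeta=\xi_1-\xi_2$ lies in $N(H)$.

Subtracting from $\xi$ its mirror image gives an element of $N(H^J)$ with marginals $(\zeta,-\zeta)$. Functions with marginals $(0,0)$ lie in $N(H^J)$, by Lemma 6 with the players of each half merged. So every function on the states of $H^J$ with marginals $(\zeta,-\zeta)$ lies in $N(H^J)$.

Let $\mu$ be uniform on the states of $H$, and let $\mu_J$ be its marginal on the joint view $\pi_J$ of $J$. The corresponding marginal of $\zeta$ is zero. On $H^J$ define
$$(\alpha\times\beta)(v,v')=\alpha(v)\beta(v')/\mu_J(\pi_Jv).$$
For $p=s+iu$ with $s,u$ real, put $\mu_s=\mu+s\zeta$ and $\nu=\mu+p\zeta$. Then
$$\nu\times\bar\nu=\mu_s\times\mu_s+iu\,(\zeta\times\mu_s-\mu_s\times\zeta)+u^2\,\zeta\times\zeta .$$
For small $s$, the first term is a distribution that is uniformly bounded below. The expression in parentheses has marginals $(\zeta,-\zeta)$, and $\zeta\times\zeta$ has marginals $(0,0)$. Hence $\nu\times\bar\nu$ is tame for small $p$. By Lemma 5, so is $\nu$.

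Now let $H$ be an iterated double of $R$ with no players left. Then $N(H)$ contains every function with sum zero. Apply the claim repeatedly to $\delta_w-\delta_{w_0}$, where $w=(v_\omega)$ is any state and $w_0$ is a constant state. We find that the *signed count* $\sum_\omega(-1)^{|\omega|}\delta_{v_\omega}$ lies in $N(R)$.

**Step 2: these signed counts span all balanced directions.** Suppose they do not. Both spaces are defined over $\mathbb Q$. So there are a function $h:R\to\mathbb Z$, orthogonal to all these signed counts, and an integer balanced $\zeta$ with $m=\langle h,\zeta\rangle\ne0$.

Call two triples adjacent if they share a symbol. The restriction of $\zeta$ to a connected component is balanced, so we may assume $\zeta$ is supported on one component. Choose $M>|m|$ and define, with $\alpha,\beta,\gamma\in\mathbb Z_M$,
$$\tilde R=\{((x,\alpha),(y,\beta),(z,\gamma)):(x,y,z)\in R,\ \alpha+\beta+\gamma=h(x,y,z)\}.$$

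Take any equation of $\tilde R$. Moving one unit between two of $\alpha,\beta,\gamma$ shows that $a_j(s,\theta+1)-a_j(s,\theta)$ is a single group element $c$, for all $j$, all $\theta$, and all symbols $s$ of our component. Thus $\sum_ja_j(\pi_jv,0)+h(v)c=0$ on this component. Summing against $\zeta$ gives $mc=0$. So $(z,0)$ and $(z,m)$ are inseparable, for any third symbol $z$ of the component.

By Theorem 3, two states of an iterated double of $\tilde R$ have views that differ only in these two symbols. Erase the $\mathbb Z_M$ entries to obtain states $w,w'$ of the corresponding iterated double of $R$. They have identical views.

In either state, $\sum_\omega(-1)^{|\omega|}h(v_\omega)$ equals, modulo $M$, the signed sum of the erased entries on the unmatched slots, because matched slots cancel. So these sums differ by $\pm m$ modulo $M$ for $w$ and $w'$. The pair $(w,w')$ is a state of the double along all remaining players, and its signed count is not orthogonal to $h$. This is a contradiction. ∎

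### 3.4 Directions that leave a relation

A *family* is a list $\mathbf u=(u_k)_{k\in U}$ over a nonempty finite index set. Its *law* $[\mathbf u]$ is the distribution of $u_k$ for uniform $k$. Families over the same index set are combined entry by entry. We consider families of tuples with one symbol for each player of a system $R$, and these tuples need not occur in $R$.

Write $\mathbf u\approx\mathbf u'$ *in $R$* if $[\mathbf u']-[\mathbf u]$ is analytic both over $R\cup\operatorname{supp}[\mathbf u]$ and over $R\cup\operatorname{supp}[\mathbf u']$. This is an equivalence relation. For transitivity, apply Lemma 7 with $\zeta_0=[\mathbf u']-[\mathbf u]$ and $\zeta_1=[\mathbf u'']-[\mathbf u']$, and then in the reverse order.

**Lemma 9.** *Let $\mathbf a$ be a family for the players in $J$, and let $\mathbf b,\mathbf b'$ be families for the other players. If $(\mathbf b,\mathbf b)$, $(\mathbf b,\mathbf b')$, $(\mathbf b',\mathbf b)$ and $(\mathbf b',\mathbf b')$ are equivalent in $R^J$, then $(\mathbf a,\mathbf b)\approx(\mathbf a,\mathbf b')$ in $R$.*

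*Proof.* Let $\mu$ be uniform on $R$. Put $\eta_k=(1-p)\delta_{b_k}+p\delta_{b'_k}$ and
$$\nu=\tfrac12\mu+\tfrac12\mathbb E_k[\delta_{a_k}\otimes\eta_k].$$
By Lemma 5, $\nu$ is tame provided that $\tfrac12\,\mu\times\mu+\tfrac12\mathbb E_k[\eta_k\otimes\overline{\eta_k}]$ is tame. This function is the distribution $\tfrac12\,\mu\times\mu+\tfrac12[\mathbf b,\mathbf b]$, plus $O(|p|)$ multiples of the differences between the other three laws and $[\mathbf b,\mathbf b]$. It is tame for small $p$ by Lemmas 7 and 4. Exchanging $\mathbf b$ and $\mathbf b'$ completes the proof. ∎

**Lemma 10.** *Fix a copy $\sigma$ of player $j$ in an iterated double $H$ of a system $R$. Let $\mathbf s,\mathbf s'$ be families of symbols of player $j$ that occur in $R$, with $[\mathbf s]=[\mathbf s']$. Suppose each $s_k$ is joined to $s'_k$ by a chain of pairs linked by $\sigma$. Then $(\mathbf a,\mathbf s)\approx(\mathbf a,\mathbf s')$ in $R$, for every family $\mathbf a$ for the other players.*

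*Proof.* Double $H$ along all players except $\sigma$. The resulting two-player system contains $(s,s)$ for every occurring symbol $s$, and it contains every linked pair. The four families $(\mathbf s,\mathbf s),\dots,(\mathbf s',\mathbf s')$ have equal marginals, so they are equivalent by Lemma 6. By Lemma 9, replacing $\mathbf s$ with $\mathbf s'$ at $\sigma$ gives an equivalent family in $H$, whatever the other players see.

Now undo the doublings one at a time. If this replacement property holds for a player in one half of a double, then by symmetry it holds for the corresponding player in the other half. Lemma 9 then gives it for the player of which they are copies. ∎

For a relation $R$, let $R^+$ consist of all triples obtained from triples of $R$ by replacing the third symbol with an inseparable one.

**Lemma 11.** *Every balanced direction supported on $R^+$ is analytic over $R$.*

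*Proof.* Take as index set the ordered pairs $(v,v')\in R^2$ whose third symbols are inseparable. Let $\mathbf u$ list the triples $v$, and let $\mathbf u'$ list the triples $(\pi_1v,\pi_2v,\pi_3v')$. By symmetry, their third entries have the same law. Theorem 3 and Lemma 10 show that $\zeta_0=[\mathbf u']-[\mathbf u]$ is analytic over $R$.

Moreover, $\zeta_0$ is nonnegative outside $R$, and $R\cup\operatorname{supp}\zeta_0=R^+$. The given direction is analytic over $R^+$ by Lemma 8, hence over $R$ by Lemma 7. ∎

### 3.5 Proof of Lemma 3

Write $e(t)$ as an integer combination of $e(Z)$, and move the negative terms to the other side. This gives two families
$$(\mathbf x,\mathbf y,\mathbf z)\quad\text{and}\quad(\mathbf x',\mathbf y,\mathbf z'),\qquad[\mathbf x]=[\mathbf x'],\quad[\mathbf z]=[\mathbf z'],$$
indexed so that their second entries agree. The first family consists of $t$ and members of $Z$. The second lies in $Z$. It suffices to show that they are equivalent in $Z$, since we can then rescale the difference of their laws.

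For any two players, consider the bipartite graph of the pairs of their symbols that occur together in $Z$. For each component $C$, the identity $1[s\in C]-1[s'\in C]=0$ is an equation of $Z$. Therefore:

$(*)$ Any two symbols of a triple in the hull lie in the same component of the corresponding graph. In particular, they occur in $Z$.

Let $W_L$ be the zigzag system of $Z$. Let $\mathcal E_L$ be the set of families
$$(\mathbf a;\ \mathbf c,\ \mathbf c_1,\mathbf c_1,\ \dots,\ \mathbf c_q,\mathbf c_q,\ \mathbf c';\ \mathbf a'),\qquad2q+2=L.$$
Here each $\mathbf c_i$ is $\mathbf z$ or $\mathbf z'$, and each of the two *ends* $(\mathbf a,\mathbf c)$ and $(\mathbf a',\mathbf c')$ is $(\mathbf x,\mathbf z)$ or $(\mathbf x',\mathbf z')$. We prove that all members of $\mathcal E_L$ are equivalent in $W_L$. The case $L=2$, together with Lemma 9 for $J=\{2\}$, then finishes the proof.

**The middle entries do not matter.** Merge the two players who see $\pi_3v_{2i}$ and $\pi_3v_{2i+1}$. Suppose $v,v'\in Z$ share their second symbol. In the constant zigzag on $v$, we may put $v'$ in these two positions. So the merged player links $(\pi_3v,\pi_3v)$ with $(\pi_3v',\pi_3v')$.

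By $(*)$, both $z_k$ and $z'_k$ lie in the component of $y_k$. Hence Lemma 10 allows us to replace $(\mathbf z,\mathbf z)$ by $(\mathbf z',\mathbf z')$ in these positions.

**The ends do not matter when $L$ is large.** Use exponents for repetition, and let
$$E_0=(\mathbf x';\mathbf z'^{\,L};\mathbf x'),\qquad E_1=(\mathbf x;\mathbf z^{L-1},\mathbf z';\mathbf x'),\qquad E_2=(\mathbf x;\mathbf z^L;\mathbf x).$$
Since zigzags can be reversed, it suffices to show $E_0\approx E_2$ and $E_0\approx E_1$.

For $E_2$, merge the first and last players, and merge all the others. The direction $[E_2]-[E_0]$ is balanced. By $(*)$ and the constant zigzags, $(x_k,x_k)$ and $z_k^L$ lie in the same component. So Lemma 6 applies.

For $E_1$, merge $W_L$ into a relation $R$ as follows. Player 1 sees $\pi_1v_1$, player 2 sees $(\pi_3v_L,\pi_1v_L)$, and player 3 sees the word $(\pi_3v_1,\dots,\pi_3v_{L-1})$. The direction $[E_1]-[E_0]$ is balanced, and $E_0$ lies in $R$. By Lemma 11, it remains to show that $E_1$ lies in $R^+$.

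Fix an index $k$. By $(*)$, for large $L$ there is a zigzag of length $L-1$ that starts with first symbol $x_k$ and ends with second symbol $y_k$. Let $w$ be its word of third symbols. Appending $(x'_k,y_k,z'_k)$ shows that
$$(x_k,\,(z'_k,x'_k),\,w)\in R.\tag{3}$$
We claim that $w$ and $z_k^{L-1}$ are inseparable in $R$.

For each second symbol $y$ occurring in $Z$, choose a triple $s(y)\in Z$ containing it, with $s(y_k)=(x'_k,y_k,z'_k)$. Let $(a_1,a_2,a_3)$ be an equation of $R$. The zigzags $(v,\dots,v,s(\pi_2v))$ show that
$$a_1(x)+a_2(\pi_3s(y),\pi_1s(y))+a_3(z^{L-1})=0$$
is an equation of $Z$. It therefore holds at $(x_k,y_k,z_k)$, which lies in the hull. Comparing with (3) gives $a_3(w)=a_3(z_k^{L-1})$, as claimed. So the $k$th member of $E_1$ lies in $R^+$.

**From $2L$ to $L$.** Take two members $(\mathbf a,\mathbf b)$ and $(\mathbf a,\mathbf b')$ of $\mathcal E_L$ that differ only in the right end, where $\mathbf a$ is the first player's entry. Double $W_L$ along that player. The four families of Lemma 9 all belong to $\mathcal E_{2L}$, because the two copies of $\mathbf c$ meet and form a repeated pair. So the two members are equivalent. Reversal handles the left end, and the middle entries were handled above. Descending from large $L$ to $L=2$ proves the lemma. ∎

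## 4 Linking Inseparable Symbols

We now prove Theorem 3. We enlarge the relation by steps that doubling can imitate, until it becomes the table of an abelian group.

### 4.1 Steps that doubling can imitate

For relations $R'$ and $R$, write $R'\preceq_jR$ if there are an iterated double $H$ of $R$, a map $\phi$ from $R'$ to the states of $H$, and an *owner* in $\{1,2,3\}$ for each player of $H$, such that:

- each player's view of $\phi(v)$ is determined by its owner's view of $v$;
- $j$ owns exactly one player, which is a copy of $j$ and sees $\pi_j(v)$.

**Lemma 12.** *Suppose $R'\preceq_jR$. For every copy of $j$ in an iterated double of $R'$, some copy of $j$ in an iterated double of $R$ links all the pairs that the former links.*

*Proof.* Whenever $R'$ is doubled along $J$, double $H$ along the players owned by $J$, and apply $\phi$ to both halves. Ownership carries over. Each surviving copy of $j$ still owns exactly one player, with the same view. If two states have views differing only for that copy, their images have views differing only for that player. ∎

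The next two lemmas also hold with the players permuted. For odd $r$, let $R^{(r)}$ consist of the triples $(\pi_1v_1,\ \pi_2v_r,\ (\pi_3v_1,\dots,\pi_3v_r))$ over all zigzags of length $r$ in $R$.

**Lemma 13.** *We have $R^{(r)}\preceq_1R$. Moreover, if $(x,y)$, $(x',y)$ and $(x',y')$ each extend to a triple of $R$, and $*$ is a new symbol, then $R\cup\{(x,y',*)\}\preceq_1R$.*

*Proof.* Use $H=W_L$ with $L>r$. For each triple of $R^{(r)}$, choose a zigzag that produces it. Extend this zigzag to length $L$ by repeating a triple that depends only on its final second symbol. Player 1 owns the first player of $W_L$, player 3 owns the next $r$, and player 2 owns the rest.

For the second statement, use the same construction with $r=3$. Represent each old triple $v$ by the zigzag $(v,v,v)$, and represent the new triple by the three given ones. ∎

We call two symbols of player $j$ *linked in $R$* if some copy of $j$ in an iterated double of $R$ links them. Linked symbols remain linked when $R$ is enlarged.

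**Lemma 14.** *If the first symbols $x,x'$ are linked in $R$ and $(x,y,z)\in R$, then $R\cup\{(x',y,z)\}\preceq_3R$.*

*Proof.* Take an iterated double in which a player links $x$ and $x'$, and double it along all other players. The result $H$ has just two unmatched slots, $(\omega_0,1)$ and $(\omega_1,1)$. It has a state $w$ showing $x$ and $x'$ in these slots.

Now start again from $R$ and double along player 1, obtaining states $(v,\hat v)$. Let the two players who look at $\hat v$ jointly take the role of player 1, and repeat the doublings that built $H$. This gives an iterated double $H'$ with states $(v_\omega,\hat v_\omega)_\omega$. Its four players see the second and third symbols of $\hat v_{\omega_0}$ and $\hat v_{\omega_1}$.

For each first symbol $a$ occurring in $R$, fix a triple $s(a)\in R$ containing it. Any state $(v_\omega)$ of $H$ extends to a state of $H'$: put $\hat v_\omega=s(\pi_1v_\omega)$ for $\omega\ne\omega_0$, and let $\hat v_{\omega_0}$ be any triple with the same first symbol as $v_{\omega_0}$.

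For an old triple $v$, extend the constant state on $v$ with $\hat v_{\omega_0}=v$. For the new triple, extend $w$ with $\hat v_{\omega_0}=(x,y,z)$. Players 2 and 3 own their respective views of $\hat v_{\omega_0}$, and player 1 owns both views of $\hat v_{\omega_1}$. ∎

### 4.2 Proof of Theorem 3

**Closing the relation.** Build finite relations $R=R_0\subseteq R_1\subseteq\cdots$ by the following steps, for $j\in\{1,2\}$.

1. If the pairs $(z,s)$, $(z',s)$ and $(z',s')$ occur for players 3 and $j$, add a triple containing $z$, $s'$ and a new symbol for the remaining player.
2. If two symbols of player $j$ are linked, take a triple containing one of them and add the triple with the other in its place.

Each $R_i$ offers finitely many steps, and they remain available later. So we can schedule every available step eventually. By Lemmas 13 and 14, $R_{i+1}\preceq_3R_i$. Let $R_\infty$ be the union.

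We will show that, for inseparable $z,z'$ in $R$, the set $R_\infty$ contains triples $(x,y,z)$ and $(x,y,z')$. Then player 3 of a single $R_i$ links all of the finitely many inseparable pairs, and Lemma 12 carries this back to $R$.

**Third symbols become bijections.** Call two first symbols *twins* if they complete exactly the same pairs to triples of $R_\infty$, and do likewise for second symbols. By Step 2, symbols of player 1 or 2 that are linked in a finite part of $R_\infty$ are twins. Choose one representative from each class of twins, and let $R^*\subseteq R_\infty$ consist of the triples whose first two symbols are representatives. Replacing symbols by their representatives maps $R_\infty$ onto $R^*$. Within finite parts of $R^*$, linked symbols of player 1 or 2 are equal.

In particular, two triples of $R^*$ cannot differ in the first entry alone, or in the second entry alone. So each third symbol $c$ defines a bijection $\rho_c:X_c\to Y_c$ between the first and second symbols that occur with it. By Step 1, any two sets $X_c$ are equal or disjoint, and so are any two sets $Y_c$. We call these sets *cells*. A *route* is a composition of maps $\rho_c$ and their inverses, leading from one cell to another.

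Fix $z$, and let $\Gamma$ be the group of permutations of $X=X_z$ given by routes. Identify $Y_z$ with $X$ through $\rho_z$, and consider
$$Q=\{(x,\gamma x,\gamma):x\in X,\ \gamma\in\Gamma\}.$$
Each $\gamma$ is given by a route of odd length from $X$ to $Y_z$. Finitely many such routes can be padded to a common length $r$ by retracing their last step. So every finite part of $Q$ is, up to renaming second and third symbols, contained in $F^{(r)}$ for some finite $F\subseteq R^*$. By Lemmas 13 and 12, linked first symbols in finite parts of $Q$ are equal.

**The group acts freely.** Suppose $\gamma o=o$ for some $o\in X$. Double $Q$ along player 2, and then along both copies of player 3. For every $\beta\in\Gamma$ and $x,\tilde x\in X$, the four remaining players can see $(x,\beta x,\tilde x,\beta\tilde x)$. In particular they can see both $(x,\gamma x,o,o)$ and $(x,x,o,o)$. Thus $\gamma x=x$ for every $x$.

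**The group is abelian.** Double $Q$ along player 3, so that the views are $(x,y,x',y')$ with $y=\alpha x$ and $y'=\alpha x'$ for some $\alpha\in\Gamma$. Then double along the players who see $x$ and $y'$. The views are now
$$(\alpha x,\ \alpha^{-1}y',\ \alpha'x,\ \alpha'^{-1}y').$$
Take $(\alpha,\alpha',x,y')=(1,\gamma,o,o)$, and then $(\beta,\gamma\beta,\beta^{-1}o,\beta o)$. This gives
$$(o,\,o,\,\gamma o,\,\gamma^{-1}o)\quad\text{and}\quad(o,\,o,\,\gamma o,\,\beta^{-1}\gamma^{-1}\beta o).$$
The last player is a copy of player 1, so its two views are equal. This holds for all $o,\beta,\gamma$, so $\Gamma$ is abelian.

**Reading off equations.** Write $\Gamma$ additively. Since it acts freely, there is a map $\psi:X\to\Gamma$ with $\psi(\gamma x)=\gamma+\psi(x)$. For each cell connected to $X$ by a route, fix one such route $\kappa$ into $X$. Put $\gamma_c=\kappa\rho_c\kappa^{-1}\in\Gamma$, using the routes for $Y_c$ and $X_c$. Every triple $(x,y,c)\in R^*$ on these cells satisfies
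$$\psi(\kappa x)-\psi(\kappa y)+\gamma_c=0 .$$
Assigning zero to all other symbols makes this an equation of $R^*$. Two further equations are $1[x\in X_z]-1[X_c=X_z]=0$ and $1[y\in Y_z]-1[Y_c=Y_z]=0$.

All three pull back to equations of $R$. If $z'$ is inseparable from $z$, they give $X_{z'}=X_z$, $Y_{z'}=Y_z$ and $\gamma_{z'}=\gamma_z$. Hence $\rho_{z'}=\rho_z$, and the required triples exist. ∎

## 5 Four-party Sampling

Definition 1 extends to four parties in the obvious way. Protocols 1 and 2 also extend, because they use nothing about $g$ beyond a zero test.

Let $A,B,C\subseteq[n]$. Each of $P_1,P_2,P_3$ knows a different pair of these sets. Party $P_4$ knows the symmetric differences $A\triangle B$ and $B\triangle C$. The task is to sample uniformly from $A\cap B\cap C$. The eight possible columns form the Klein four-group game of Tang et al. [18], who showed that it has a perfect commuting-operator strategy but no abelian one.

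**Theorem 4.** *This weight is not abelian, but it has a zero test. Under the assumptions of Theorem 1, it can therefore be sampled securely with $\mathrm{poly}(\lambda,\log n)$ communication.*

*Proof.* Index the columns by $v=(x_1,x_2,x_3)\in\{0,1\}^3$. Each possible view of each party is shared by exactly two columns, of opposite parity. Hence $\sum_v(-1)^{|v|}e(v)=0$. So $111$ lies in the hull of the other columns, and the weight is not abelian.

We show how to compute the parity of $m=|A\cap B\cap C|$ in one round with $O(1)$ bits. Applying this to a random subset of the indices gives a zero test.

Take subscripts modulo 3. Let $X_a=x_{a+1}x_{a+2}$, $\sigma=\sum_ax_a$ and $\tau=\sum_aX_a$. Then $p_a=x_a+2X_a-\tau$ is the indicator that $x_a$ differs from both other bits, so $P_4$ knows it. For two columns, the second written with primes, expanding gives
$$\sum_ap_ap'_{a+1}\equiv\sum_a\big(x_ax'_{a+1}+2x_aX'_{a+1}+2X_ax'_{a+1}\big)-\big(\sigma\tau'+\tau\sigma'+\tau\tau'\big)\pmod4 .$$

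Sum this over all pairs of columns $i<k$. Party $P_4$ knows the left side. Each monomial in the first sum on the right omits one of the three sets, so one of the other parties knows its total. Constant-size messages therefore determine, modulo 4,
$$Y=\sum_{i<k}(\sigma_i\tau_k+\tau_i\sigma_k+\tau_i\tau_k).$$
They also determine $s=\sum_i\sigma_i$ and $u=\sum_i\tau_i$ modulo 8.

Every column satisfies $\sigma\tau+\binom\tau2=2\tau+6x_1x_2x_3$. Consequently
$$Y=su+\binom u2-2u-6m .$$
This determines $2m$ modulo 4, and hence the parity of $m$. ∎

The right criterion for four or more parties remains open.

## References

1. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.
2. D. Beaver, S. Micali, P. Rogaway. The round complexity of secure protocols. *STOC*, 1990.
3. A. Bene Watts, J. W. Helton. 3XOR games with perfect commuting operator strategies have perfect tensor product strategies and are decidable in polynomial time. arXiv:2010.16290.
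4. A. Bhangale, M. Braverman, S. Khot, Y. P. Liu, D. Minzer. Parallel repetition for 3-player XOR games. arXiv:2408.09352.
5. A. Bhangale, S. Khot, Y. P. Liu, D. Minzer. On approximability of satisfiable k-CSPs: VI. arXiv:2411.15133.
6. A. Bhangale, S. Khot, D. Minzer. On approximability of satisfiable k-CSPs: I and II. *STOC*, 2022 and 2023.
7. M. Braverman, D. Minzer. Parallel repetition for k-player XOR games. arXiv:2610.30455.
8. V. Braverman, S. R. Chestnut, D. P. Woodruff, L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. *PODS*, 2016.
9. S. G. Choi, D. Dachman-Soled, S. D. Gordon, L. Liu, A. Yerukhimovich. Secure sampling with sublinear communication. *TCC*, 2022.
10. Exponential decay of the entangled bias of three-player XOR games. arXiv:2612.50019.
11. J. Hązła, T. Holenstein, A. Rao. Forbidden subgraph bounds for parallel repetition and the density Hales–Jewett theorem. Preprint, 2016.
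12. P. Indyk, D. P. Woodruff. Polylogarithmic private approximations and efficient matching. *TCC*, 2006.
13. Y. Ishai, T. Malkin, M. J. Strauss, R. N. Wright. Private multiparty sampling and approximation of vector combinations. *Theor. Comput. Sci.*, 2009.
14. H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
15. M. Naor, K. Nissim. Communication preserving protocols for secure function evaluation. *STOC*, 2001.
16. A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.
17. A. A. Sherstov. Communication lower bounds using directional derivatives. *J. ACM*, 2014.
18. Z. Tang, C. Zhu, G. Bai, X. Wang, R. Chen. A sharp local-question threshold for GHZ-equatorial completeness in four-player XOR games. arXiv:2608.11139.

## A Proof of Theorem 1

As usual, $n$ is polynomial in $\lambda$. Both circuits given to $\mathcal F_{\mathsf{MPC}}$ have size $\mathrm{poly}(\lambda,\log n)$. The bounds on rounds and communication then follow from Lemma 2 and compactness.

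Fix a coalition of at most two parties. We change the joint distribution of its view and the honest outputs in three steps.

1. Replace its shares of the secret key by uniform strings. Compute the output by running Protocol 1 in the clear, on the true inputs and with the coins derived from $K$. By correctness of the FHE scheme, the change is negligible. The secret key is no longer used.
2. Replace the encryptions of $K$ and of the honest parties' vectors by encryptions of zeros. This is indistinguishable by IND-CPA security.
3. The key $K$ now affects only the output. Replace the pseudorandom coins by random ones. By Lemma 2, the output is within negligible statistical distance of a fresh sample from $\mathcal F_g$.

The final view can be generated from the coalition's inputs and that sample alone. This defines the simulator. ∎
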